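\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\begin{document}

\title{Parisi Formula for a Neuron by Elementary Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The variational free energy proposed by Gy\"orgyi and Reimann for pattern storage in a spherical neuron is given a short proof. It covers every load, every positive temperature, and every error potential that is bounded below and has a finite Gaussian mean. Both bounds follow from one estimate on the overlap of two replicas, obtained by Gaussian integration by parts. In the lower bound the entropic term appears because removing a synapse amounts to adding a pattern with a narrow quadratic potential. Ruelle cascades, Ghirlanda--Guerra identities and ultrametricity are not used.
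\end{abstract}
\maketitle

How many random associations a neuron can memorize, and how many errors it makes when given more, are basic questions in the statistical mechanics of neural networks \cite{gardner}. Gy\"orgyi and Reimann \cite{gr} addressed them at arbitrary load through a variational free energy of Parisi's type, derived by the replica method. Their formula has recently become a theorem, with the help of the structure theory of spin glass states \cite{oai}. In this Letter we prove it without that theory. Apart from calculus with Gaussian integrals and conditional expectations, the only result we quote is the bounded differences inequality. The proof includes the discontinuous and the unbounded error measures of \cite{gr}.

The neuron has $N$ couplings, which we scale to form a unit vector $J$. It should map $M$ independent standard normal inputs $S^\mu\in\mathbb R^N$ onto independent random signs $\xi^\mu$. The vectors $g_\mu=\xi^\mu S^\mu$ are again independent and standard normal, and the error on pattern $\mu$ is $V(g_\mu\cdot J)$. At inverse temperature $\beta$ we put $\phi=-\beta V$ and
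\begin{equation}
Z=\int e^{H}\,dJ,\qquad H=\sum_{\mu=1}^M\phi(g_\mu\cdot J),
\end{equation}
where $dJ$ is the uniform probability measure on the sphere. This normalization removes an additive constant that is also left out of the formula in \cite{gr}. We allow any Borel function $V:\mathbb R\to\mathbb R$ that is bounded below and integrable under the standard normal law. Examples are the error counting, perceptron and adatron potentials $(\kappa-y)^\gamma\mathbf 1_{y<\kappa}$ with $\gamma=0,1,2$. Some restriction on growth is needed for the mean free energy to be finite.

The replica symmetric theory of this model is due to Gardner and Derrida \cite{gardner}, and Shcherbina and Tirozzi \cite{st} justified it for hard constraints with $\kappa\ge0$ below capacity. The formula of \cite{gr} was proved for bounded continuous $V$ in a 2026 manuscript of OpenAI \cite{oai}. That proof enforces the Ghirlanda--Guerra identities \cite{gg}, invokes Panchenko's ultrametricity theorem \cite{pan} and the synchronization of overlaps, and computes on Ruelle cascades. Its lower bound also needs the removal of two patterns, an integration identity on the sphere, and a cavity of growing dimension. Chen and Mourrat \cite{cm} place the formula in a Hamilton--Jacobi framework. They report two further proofs, one of them for Lipschitz potentials, which we have not seen.

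Several of our tools are borrowed. The nested averages and their interpolation are Guerra's \cite{guerra}, and the interpolation inside the potential also appears in \cite{cm}. Taking many equally spaced levels and working at an extremum over the external fields is Mourrat's method \cite{mourrat}, used in \cite{oai} as well. The lower bound telescopes cavity increments as in \cite{ass}, and our Eq.~(\ref{cavity}) has a counterpart on cascades in Lemma~3.6 of \cite{ccm}. That the overlap concentrates once the branching level of the replicas is fixed was deduced from ultrametricity in \cite{mourrat}. Related estimates appear in \cite{enriched} and, for the nested averages themselves, in Appendix~A.3 of \cite{interp}. The last of these, which we know only in excerpt, seems closest to our Eq.~(\ref{lock}), and we claim no priority for the phenomenon. Our derivation combines the convexity argument behind \cite{gg} with a covariance bound of the kind familiar from stochastic localization \cite{eldan}. What we add is this short, dimension-free derivation, its use for both bounds, and the treatment of a missing synapse as one more pattern.

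To state the result, let $x:[0,1]\to[0,1]$ be nondecreasing, let $D(q)=\int_q^1x(\bar q)\,d\bar q$, and set
\begin{subequations}
\begin{gather}
\cS(x)=\frac12\int_0^1\Big[\frac1{D(q)}-\frac1{1-q}\Big]dq\in[0,\infty],\qquad \cP_\phi(x)=\Phi(0,0),\\
\partial_q\Phi+\tfrac12\partial_y^2\Phi+\tfrac12x(q)(\partial_y\Phi)^2=0,\qquad \Phi(1,y)=\phi(y).\label{ppde}
\end{gather}
\end{subequations}
As usual, (\ref{ppde}) is solved by the Hopf--Cole transformation when $x$ is a step function, and $\cP_\phi$ is extended to all $x$ by its continuity in $L^1$, which we verify below. The theorem is the following. {\em For every $V$ as above and all $\alpha,\beta\in(0,\infty)$, if $N\to\infty$ and $M/N\to\alpha$, then}
\begin{equation}\label{main}
\E\,\Big|\frac{\ln Z}{N}-\cF\Big|\longrightarrow0,\qquad \cF=\min_x\,[\cS(x)+\alpha\cP_\phi(x)].
\end{equation}
In the notation of \cite{gr}, $\cS=-\beta f_s$ and $\cP_\phi=-\beta f_e$. Thus the mean free energy per coupling tends to $\max_x[f_s+\alpha f_e]$, as asserted there. We first set up the nested averages and reduce the problem to smooth potentials. Then we prove the overlap estimate (\ref{lock}), and from it the upper and the lower bound.

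Fix an integer $K\ge1$ and put $\zeta_k=k/K$. Sums over levels are confined to $1,\dots,K-1$ unless another upper limit is shown. Let $\omega_1,\dots,\omega_K$ be independent blocks of random variables, and let $\E_k$ integrate over $\omega_k$. For a function $X$ of all the blocks define
\begin{equation}\label{nest}
X_K=X,\qquad X_{k-1}=\zeta_k^{-1}\ln\E_k\,e^{\zeta_kX_k},\qquad\Lambda(X)=X_0 .
\end{equation}
Each $X_k$ is monotone in $X$, commutes with adding constants, and is additive over functions of independent sets of variables.

Now draw the blocks successively, giving $\omega_k$ the density $e^{\zeta_k(X_k-X_{k-1})}$ relative to its original law. Write $\av{\cdot}$ for the resulting mean, and $\av{\cdot}_k$ and $\Var_k$ for the mean and variance given $\omega_1,\dots,\omega_k$. Multiplying the densities shows that $\av{\cdot}_k$ has the density
\begin{equation}\label{dens}
W_k=\exp\Big(X-\zeta_{k+1}X_k-\frac1K\sum_{j>k}X_j\Big),\qquad 0\le k<K.
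\end{equation}
We write $\av{\cdot}^{(k)}$ for the mean over two replicas $\omega,\tilde\omega$ that share the first $k$ blocks and are continued independently. Its density is $W_0(\omega)W_k(\tilde\omega)$. A tilde always refers to the second replica, so $\av{U\tilde U}^{(k)}=\av{\av{U}_k^2}$. This number is nonnegative and, by Jensen's inequality, nondecreasing in $k$.

Whenever we differentiate, the blocks consist of finitely many standard normal variables, except that $\omega_K$ also contains $J$, drawn from some probability measure on the sphere. Moreover, $X$ has bounded first and second derivatives in the normal variables. The densities then grow at most exponentially, which justifies differentiation under the integrals and integration by parts. Let $\partial$ be the derivative in a parameter, or in a normal coordinate of $\omega_1,\dots,\omega_k$. For $j>k$, Eq.~(\ref{nest}) gives $\partial X_{j-1}=\av{\partial X_j}_{j-1}$ and $\partial^2X_{j-1}=\av{\partial^2X_j}_{j-1}+\zeta_j\Var_{j-1}(\partial X_j)$. We iterate, use $\zeta_j\ge1/K$, and add up the conditional variances:
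\begin{equation}\label{der}
\partial X_k=\av{\partial X}_k,\qquad\text{and}\qquad \partial^2X_k\ge K^{-1}\Var_k(\partial X)\quad\text{if }\partial^2X=0 .
\end{equation}
For a normal coordinate $z$ of $\omega_k$, integration by parts against $W_{k-1}$ therefore reads
\begin{equation}\label{ibp}
\av{zU}_{k-1}=\Big\langle\partial_zU+U\partial_zX-\frac1K\sum_{j\ge k}\av{U}_j\av{\partial_zX}_j\Big\rangle_{k-1}.
\end{equation}

One interpolation formula serves all our comparisons. By a field we mean a sum $Y=\sum_{k=1}^Kv_k(J)\cdot\eta_k$, where $\eta_k$ is a standard normal vector in $\omega_k$ and $v_k$ is bounded. Its variance is $\sum_{k=1}^K|v_k(J)|^2$, and its covariance at level $j$ is $\Gamma_j=\sum_{k\le j}v_k(J)\cdot v_k(\tilde J)$. Take finitely many pairs of fields $Y_a^0,Y_a^1$, the two members of a pair having equal variances. Assume that all these fields are built from disjoint sets of normal variables, none of which occurs in a given function $X^*$. For functions $\phi_a$ with bounded continuous first and second derivatives, put $Y_a^t=\sqrt t\,Y_a^1+\sqrt{1-t}\,Y_a^0$ and $u_a=\phi_a'(Y_a^t)$. Then
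\begin{equation}\label{interp}
\frac d{dt}\Lambda\Big(X^*+\sum_a\phi_a(Y_a^t)\Big)=-\frac1{2K}\sum_j\sum_a\big\langle u_a\tilde u_a(\Gamma^1_{a,j}-\Gamma^0_{a,j})\big\rangle^{(j)} .
\end{equation}
Indeed, the derivative is $\frac12\sum_a\av{u_aY_a^1/\sqrt t-u_aY_a^0/\sqrt{1-t}}$. When (\ref{ibp}) is applied, its first two terms give $\phi_a''+u_a^2$ times the difference of the variances, which is zero. Its last term gives (\ref{interp}). By continuity the formula holds, one-sidedly, at $t=0,1$ as well.

The order parameter enters through sequences $\bq$ with $0=q_0\le q_1\le\dots\le q_K=1$. We identify $\bq$ with the function $x$ equal to $\zeta_k$ on $[q_{k-1},q_k)$. Every nondecreasing step function with rational values in $(0,1]$ arises in this way, and $K$ may be replaced by any of its multiples. The field $y_\bq=\sum_{k=1}^K\sqrt{q_k-q_{k-1}}\,\eta_k$ has variance $1$ and covariances $\Gamma_j=q_j$. On $[q_{k-1},q_k]$ the function $e^{\zeta_k\Phi}$ solves the backward heat equation, so
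\begin{equation}\label{steps}
\cP_\phi(\bq)=\Lambda(\phi(y_\bq)).
\end{equation}
With $D_k=D(q_k)$ we have $D_K=0$ and $D_{k-1}=D_k+\zeta_k(q_k-q_{k-1})$. If $q_{K-1}<1$, direct integration gives
\begin{equation}\label{entropy}
2\cS(\bq)=\ln D_{K-1}+\sum_k\zeta_k^{-1}\ln(D_{k-1}/D_k).
\end{equation}
Call a function regular if it is bounded and has bounded continuous first and second derivatives, and let $\|\cdot\|$ denote the supremum norm. For regular $\phi$, Eq.~(\ref{interp}) yields
\begin{equation}\label{lip}
|\cP_\phi(\bq)-\cP_\phi(\bq^*)|\le\frac{\|\phi'\|^2}{2K}\sum_j|q_j-q_j^*|=\frac{\|\phi'\|^2}2\int_0^1|x-x^*|\,dq .
\end{equation}

It is enough to prove (\ref{main}) for regular $\phi$. To see this, subtract a constant so that $\phi\le0$. Suppose that $X$ takes values in $[-L,0]$ and that $X^*\le0$ is integrable. With the means formed from $X$, we have $X^*_{k-1}-X_{k-1}=\zeta_k^{-1}\ln\av{e^{\zeta_k(X_k^*-X_k)}}_{k-1}\ge\av{X_k^*-X_k}_{k-1}$. Since $W_0\le e^{X+L}$, it follows that
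\[
\Lambda(X)-\Lambda(X^*)\le\av{X-X^*}\le\E\,e^{X+L}|X-X^*| .
\]
Let $\phi_L=\max(\phi,-L)$, and let $\chi$ be regular with values in $[-L,0]$. We compare $\phi_L$ with $\phi$, noting that $e^{\phi_L+L}=1$ wherever they differ, and then compare $\phi_L$ with $\chi$ in both directions. For any real function $Y$ of the blocks this gives
\begin{equation}\label{approx}
|\Lambda(\phi(Y))-\Lambda(\chi(Y))|\le\E\,\delta(Y),\qquad\delta=\phi_L-\phi+e^L|\phi_L-\chi| .
\end{equation}
The standard normal mean $\bar\delta$ of $\delta$ can be made arbitrarily small by choosing first $L$ and then $\chi$.

With $Y=y_\bq$ we obtain $|\cP_\phi(\bq)-\cP_\chi(\bq)|\le\bar\delta$ for all $K$ and $\bq$. Together with (\ref{lip}), this shows that $\cP_\phi$ extends continuously to the $L^1$-compact set of all $x$. As $\cS$ is lower semicontinuous by Fatou's lemma, the minimum in (\ref{main}) is attained. It changes by at most $\alpha\bar\delta$ when $\phi$ is replaced by $\chi$. In $Z$ we make this replacement one pattern at a time. For pattern $\mu$, apply (\ref{approx}) with $K=1$, all patterns frozen, $Y=g_\mu\cdot J$, and $J$ drawn from the Gibbs measure of the other patterns. That measure is independent of $g_\mu$, so each step costs at most $\bar\delta$ on average. Hence $\E|\ln Z_\phi-\ln Z_\chi|\le M\bar\delta$, which completes the reduction.

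From now on $\phi$ is regular, $K\ge3$, and the patterns belong to $\omega_1$. The field $g_\mu\cdot J$ has variance $1$ and covariance $R=J\cdot\tilde J$ at every level. The bounded differences inequality \cite{mcd} states that if a function $F$ of $M$ independent variables changes by at most $c$ when any one of them is changed, then $\ln\E e^{\zeta(F-\E F)}\le\zeta^2Mc^2/8$ for all real $\zeta$. We apply it to $F=\ln Z$ with $c=2\|\phi\|$. It shows that $\ln Z$ has variance at most $M\|\phi\|^2$, so only the limit of $N^{-1}\E\ln Z$ remains to be found. With Jensen's inequality it also gives
\begin{equation}\label{moment}
\E\ln Z\le\Lambda(H)=K\ln\E Z^{1/K}\le\E\ln Z+M\|\phi\|^2/(2K).
\end{equation}

We come to the overlap estimate. Place a further standard normal vector $z_k\in\mathbb R^N$ in each block $\omega_k$ with $k<K$, and consider
\[
X=X^*+h\cdot J,\qquad h=\sum_k\sigma_kz_k,\qquad\sigma_k>0,
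\]
where $X^*$ is bounded and involves neither the $z_k$ nor the $\sigma_k$. Write $\Lambda=\Lambda(X)$ and $\partial_k=\partial/\partial\sigma_k$. For $1\le k<K$ put $m_k=\av{J}_k$ and $r_k=\av{R}^{(k)}=\av{|m_k|^2}$. The $r_k$ are nondecreasing, so $\br=(0,r_1,\dots,r_{K-1},1)$ is an admissible sequence. Set $T_k=z_k\cdot J/\sigma_k$ for $k<K$, and $T_K=1$. By (\ref{ibp}),
\begin{equation}\label{T}
\av{T_k}_{k-1}=1-\frac1K\sum_{j\ge k}\av{|m_j|^2}_{k-1},\qquad1\le k\le K,
\end{equation}
and consequently
\begin{equation}\label{grad}
\partial_k\Lambda=\sigma_kc_k(\br),\qquad\text{where}\quad c_k(\bq)=1-\frac1K\sum_{j\ge k}q_j\in[0,1].
\end{equation}
We claim that {\em if all $\sigma_k\ge K^2$, then, whatever $N$ and $X^*$ are,}
\begin{equation}\label{lock}
\Delta:=\frac1K\sum_k\big\langle|R-r_k|\big\rangle^{(k)}\le\frac1{\sqrt K}\Big(9+\frac1K\sum_k\partial_k^2\Lambda\Big).
\end{equation}

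The proof compares $R$ with $|m_k|^2$, and then $|m_k|^2$ with its mean. Fix a vector $v$ with $|v|\le1$, let $\partial_v$ differentiate in $z_k$ along $v$, and put $\ell=\zeta_kX_k-|z_k|^2/2$. From $\int\partial_v^2e^\ell\,dz_k=0$ we get $\av{\partial_v^2\ell}_{k-1}=-\av{(\partial_v\ell)^2}_{k-1}\le0$. Hence $\av{\partial_v^2X_k}_{k-1}\le1/\zeta_k\le K$. Since $\partial_vX=\sigma_kv\cdot J$, Eq.~(\ref{der}) turns this into
\begin{equation}\label{cov}
\av{\Var_k(v\cdot J)}_{k-1}\le K^2/\sigma_k^2\le K^{-2}.
\end{equation}
For $1\le k\le K-2$ let $d_k=\av{|m_{k+1}-m_k|^2}_k$, whose mean is $\av{d_k}=r_{k+1}-r_k$. By (\ref{cov}) at level $k+1$, we have $\Var_k(v\cdot J)\le K^{-2}+d_k$ for every such $v$. Now
\[
R-|m_k|^2=\tilde J\cdot(J-m_k)+m_k\cdot(\tilde J-m_k),
\]
and the replicas are independent given their shared blocks. We may therefore take $v=\tilde J$ in the first term and $v=m_k$ in the second, which gives
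\begin{equation}\label{half1}
\big\langle\big|R-|m_k|^2\big|\big\rangle^{(k)}\le2/K+2\av{d_k}^{1/2}.
\end{equation}

For the second comparison, subtract two consecutive instances of (\ref{T}):
\[
|m_k|^2+d_k=\av{|m_{k+1}|^2}_k=K\av{T_{k+2}-T_{k+1}}_k .
\]
Let $\tau_k$ be the standard deviation of $T_k$ under $\av{\cdot}$. Centering the last identity, we find
\begin{equation}\label{half2}
\big\langle\big||m_k|^2-r_k\big|\big\rangle\le2\av{d_k}+K(\tau_{k+1}+\tau_{k+2}).
\end{equation}
Here $\tau_K=0$. For $k<K$, Eq.~(\ref{der}) gives $\tau_k^2\le K\sigma_k^{-2}\partial_k^2\Lambda\le K^{-3}\partial_k^2\Lambda$, so that $2\tau_k\le K^{-3/2}(1+\partial_k^2\Lambda)$. The numbers $\av{d_k}$ add up to at most $1$, and their square roots to at most $\sqrt K$. Summing (\ref{half1}) and (\ref{half2}), and bounding the term $k=K-1$ of $K\Delta$ by $2$, we obtain
\[
K\Delta\le6+2\sqrt K+K^{-1/2}\sum_k(1+\partial_k^2\Lambda).
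\]
This proves (\ref{lock}).

The upper bound also requires an estimate for the sphere in the field $h$ alone. For a standard normal $z\in\mathbb R^d$, and for $B<0$ or $B>\zeta s^2$, completing the square gives
\begin{equation}\label{gauss}
\frac1\zeta\ln\E\exp\frac{\zeta|y+sz|^2}{2B}=\frac{|y|^2}{2(B-\zeta s^2)}+\frac d{2\zeta}\ln\frac B{B-\zeta s^2}.
\end{equation}
Let $N\ge4$ and $b>0$. A coordinate $s$ of $J$ has density at most $\frac12\sqrt N(1-s^2)^{(N-3)/2}$. Applying $\ln u\le u-1$ to $u=b(1-s^2)$ shows that $(N-3)\ln(1-s^2)\le Nb(1-s^2)-(N-3)(1+\ln b)$. Also $2|h|s-Nbs^2\le|h|^2/(Nb)$. Therefore
\[
2\ln\int e^{h\cdot J}dJ\le\frac{|h|^2}{Nb}+N(b-1-\ln b)+3b+\ln N .
\]
Fix $\bq$ with $q_{K-1}<1$, and choose $b_0=1/D_0$, $b_k=b_{k-1}+\zeta_k\sigma_k^2/N$ and $b=b_{K-1}$. Using (\ref{gauss}) with $B=Nb_k$ at level $k$, we get
\[
2\Lambda(h\cdot J)\le NG+3b+\ln N,\qquad G=b-1-\ln b+\sum_k\zeta_k^{-1}\ln(b_k/b_{k-1}).
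\]
Put $\rho_k=b_kD_k$, so that $\rho_0=1$. Equation (\ref{entropy}), summation by parts and $\ln\rho_k\le\rho_k-1$ give
\begin{align*}
G-2\cS(\bq)&=b-1+\sum_k(\zeta_k^{-1}-\zeta_{k+1}^{-1})\ln\rho_k
\le b-\rho_{K-1}+\sum_k\zeta_k^{-1}(\rho_k-\rho_{k-1})\\
&=bq_{K-1}+\sum_k\Big[\frac{\sigma_k^2D_k}N-b_{k-1}(q_k-q_{k-1})\Big]
=\frac1N\sum_k\sigma_k^2(D_k+\zeta_kq_k).
\end{align*}
The recursion for $D_k$ shows that $D_k+\zeta_kq_k=c_k(\bq)$. Moreover, $3b\le3/D_0+3|\sigma|^2/N$. For large $N$ we apply these bounds with $q_{K-1}$ raised by $4K/N$. This lowers every $c_k$ by $4/N$ and changes $N\cS$ by $O(1)$. For fixed $\bq$ we thus have, uniformly in $\sigma$,
\begin{equation}\label{sphere}
\Lambda(h\cdot J)-\frac12\sum_kc_k(\bq)\sigma_k^2\le N\cS(\bq)-\frac{|\sigma|^2}{2N}+O(\ln N).
\end{equation}

We can now prove the upper bound. Take independent copies $y^\mu_\bq$ of $y_\bq$, put $Y_\mu^t=\sqrt t\,g_\mu\cdot J+\sqrt{1-t}\,y_\bq^\mu$ and $\lambda=1+7M\|\phi'\|^2/\sqrt K$, and define on $[0,1]\times(0,\infty)^{K-1}$
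\begin{equation}
\Psi(t,\sigma)=\Lambda\Big(\sum_{\mu=1}^M\phi(Y_\mu^t)+h\cdot J\Big)-\frac12\sum_k\big[c_k(\bq)\sigma_k^2+K^8\sigma_k^{-2}\big]-\lambda t .
\end{equation}
Since $\phi$ is bounded, (\ref{sphere}) shows that $\Psi\to-\infty$, uniformly in $t$, when some $\sigma_k$ tends to $0$ or $\infty$. So $\Psi$ attains its maximum. By (\ref{grad}), the first and second order conditions in $\sigma_k$ at a maximizer are
\begin{equation}\label{stat}
\frac1K\sum_{j\ge k}(r_j-q_j)=\frac{K^8}{\sigma_k^4},\qquad\partial_k^2\Lambda\le c_k(\bq)+\frac{3K^8}{\sigma_k^4}.
\end{equation}
The first forces $\sigma_k\ge K^2$, and the second then gives $\partial_k^2\Lambda\le4$. Hence $\Delta\le13/\sqrt K$ there.

Let $u$ be the vector with components $\phi'(Y_\mu^t)$. The numbers $p_j=\av{u\cdot\tilde u}^{(j)}$, $j\ge1$, are nonnegative and nondecreasing. Setting $p_0=0$, we get from (\ref{stat})
\[
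\sum_jp_j(r_j-q_j)=\sum_k(p_k-p_{k-1})\sum_{j\ge k}(r_j-q_j)\ge0 .
\]
At the maximizer, (\ref{interp}) therefore yields
\[
\partial_t\Lambda=-\frac1{2K}\sum_j\av{u\cdot\tilde u\,(R-r_j)}^{(j)}-\frac1{2K}\sum_jp_j(r_j-q_j)\le\tfrac12M\|\phi'\|^2\Delta<\lambda .
\]
Thus $\partial_t\Psi<0$, and the maximizer must have $t=0$. At $t=0$ the first term of $\Psi$ equals $M\cP_\phi(\bq)+\Lambda(h\cdot J)$ by additivity. At $t=1$ it is at least $\E\ln Z$, by (\ref{grad}) and (\ref{moment}). Comparing the maximum with the value at $t=1$, $\sigma=(1,\dots,1)$, and using (\ref{sphere}), we conclude that
\[
\E\ln Z-K^9-\lambda\le M\cP_\phi(\bq)+N\cS(\bq)+O(\ln N).
\]
Divide by $N$ and let $N\to\infty$. Then let $K\to\infty$ through multiples, keeping the step function fixed. Finally, any $x$ is an $L^1$ limit of such step functions lying above it and equal to $1$ near $q=1$. Raising $x$ lowers $\cS$, and $\cP_\phi$ is continuous, so
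\begin{equation}\label{upper}
\limsup_{N\to\infty}N^{-1}\E\ln Z\le\cF .
\end{equation}

For the lower bound we let $N$ and $M$ vary freely and write $\Lambda_{N,M}=\Lambda(X)$ for $X=H+h\cdot J$. The quantities $\br$ and $\Delta$ will refer to this system. We draw $\sigma$ uniformly from $[K^2,2K^2]^{K-1}$. On this cube $0\le\partial_k\Lambda\le2K^2$, so the average of $\partial_k^2\Lambda$ over $\sigma_k$ is at most $2$. By (\ref{lock}),
\begin{equation}\label{avlock}
\E_\sigma\Delta\le11/\sqrt K\qquad\text{for all }N,M.
\end{equation}
Add $n$ new patterns with a regular potential $\psi$, and interpolate their fields to independent copies of $y_\br$. All along the interpolation the added term is bounded by $n\|\psi\|$, so it shifts each $X_k$ by at most that amount. By (\ref{dens}), it multiplies the density of $\av{\cdot}^{(k)}$ by at most $e^{4n\|\psi\|}$. Equation (\ref{interp}) and additivity then give
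\begin{equation}\label{cavity}
\Big|\Lambda\Big(X+\sum_{a=1}^n\psi(g_{M+a}\cdot J)\Big)-\Lambda_{N,M}-n\cP_\psi(\br)\Big|\le n\|\psi'\|^2e^{4n\|\psi\|}\Delta .
\end{equation}

The same estimate gives the cost of removing a synapse, because one pattern with a narrow potential confines $J$ to the vicinity of a hyperplane. Fix $0<\epsilon<1/2$, and put
\[
\theta=1-\epsilon^3,\qquad\psi_\theta(y)=-\frac{\theta y^2}{2(1-\theta)}-\frac12\ln(1-\theta).
\]
Multiplication by $e^{\psi_\theta}$ turns the standard normal law into the centered normal law of variance $\epsilon^3$. Let $\theta\bq$ be the sequence with entries $\theta q_k$ for $k<K$ and last entry $1$. For this sequence $D_k$ becomes $1-\theta+\theta D_k$ when $k<K$. We evaluate (\ref{steps}) by (\ref{gauss}), with $d=1$ and $B_k=-(1-\theta+\theta D_k)/\theta$ at level $k$, and compare with (\ref{entropy}):
\begin{equation}\label{dual}
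\cP_{\psi_\theta}(\bq)=\sum_{k=1}^K\frac1{2\zeta_k}\ln\frac{B_k}{B_{k-1}}-\frac12\ln(1-\theta)=-\cS(\theta\bq).
\end{equation}
Truncate $\psi_\theta$ from below and round off the two corners. By (\ref{approx}), this produces a regular $\psi$, depending only on $\epsilon$, that equals $\psi_\theta$ on $[-\epsilon,\epsilon]$ and satisfies
\begin{equation}\label{dual2}
\cP_\psi(\bq)\le-\cS(\theta\bq)+\epsilon\qquad\text{for all }K\text{ and }\bq .
\end{equation}
Below, $C$ depends only on $\phi$ and $\alpha$, while $C_\epsilon$ may also depend on $\epsilon$. The terms $o(1)$ vanish as $N\to\infty$ at fixed $K$ and $\epsilon$, uniformly in $M$ and $\sigma$.

Add one pattern $g$ with the potential $\psi$. For the moment freeze it at a value with $\big||g|/\sqrt N-1\big|\le N^{-1/4}$. Restrict the measure $e^{\psi(g\cdot J)}dJ$ to the slab $|g\cdot J|\le\epsilon$, and write the restriction as $w\nu$, where $\nu$ is a probability measure. Under $dJ$ the density of $g\cdot J$ tends to the standard normal density, uniformly on $[-\epsilon,\epsilon]$ and in such $g$. Chebyshev's inequality thus gives $w\ge1-\epsilon-o(1)$. Because $\zeta_K=1$, the nested average of $X+\psi(g\cdot J)$ at frozen $g$ is at least $\ln w+\Lambda^\nu(X)$, where the superscript means that $J$ is drawn from $\nu$.

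Let $J_\perp$ be the normalized projection of $J$ on the hyperplane $g^\perp$. Under $\nu$ it is uniform on the unit sphere of $g^\perp$. By the rotation invariance of the $g_\mu$ and $z_k$, replacing $J$ by $J_\perp$ in $X$ turns $\Lambda^\nu(X)$ into exactly $\Lambda_{N-1,M}$. If $s$ is the component of $J$ along $g$, then
\[
R=s\tilde s+\sqrt{(1-s^2)(1-\tilde s^2)}\;J_\perp\cdot\tilde J_\perp ,
\]
so the replacement changes overlaps in the slab by at most $2\epsilon^2/|g|^2$. Apply (\ref{interp}) to the fields $g_\mu\cdot J$ and $h\cdot J$, the latter with the potential $y\mapsto y$, paired with independent copies evaluated at $J_\perp$. It gives
\[
|\Lambda^\nu(X)-\Lambda_{N-1,M}|\le(M\|\phi'\|^2+|\sigma|^2)\,\epsilon^2/|g|^2 .
\]
Now release $g$. It belongs to $\omega_1$, so discarding the values excluded above costs $K$ times the logarithm of a probability that tends to $1$. Therefore
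\[
\Lambda(X+\psi(g\cdot J))\ge\Lambda_{N-1,M}-C\epsilon(1+M/N)-o(1).
\]
Combined with (\ref{cavity}) for $n=1$ and with (\ref{dual2}), this yields
\begin{equation}\label{synapse}
\Lambda_{N,M}-\Lambda_{N-1,M}\ge\cS(\theta\br)-C\epsilon(1+M/N)-C_\epsilon\Delta-o(1).
\end{equation}

It remains to add up the increments. Use (\ref{cavity}) with $\psi=\phi$, and average over a Poisson variable $n$ of mean $\alpha$. By (\ref{lip}),
\begin{equation}\label{patterns}
\E_n\Lambda_{N,M+n}-\Lambda_{N,M}\ge\alpha\cP_\phi(\theta\br)-C\epsilon-C\Delta .
\end{equation}
The same sequence $\theta\br$ occurs in (\ref{synapse}) and (\ref{patterns}), so their leading terms add up to at least $\cF$. Let $A_N$ be the mean of $\Lambda_{N,M}$ over $\sigma$ and over a Poisson variable $M$ of mean $\alpha N$. Add the two inequalities, and average over $\sigma$ and over a Poisson $M$ of mean $\alpha(N-1)$, independent of $n$. Then $M+n$ is Poisson of mean $\alpha N$, and (\ref{avlock}) gives
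\begin{equation}\label{incr}
A_N-A_{N-1}\ge\cF-C\epsilon-C_\epsilon/\sqrt K-o(1).
\end{equation}
On the other hand, (\ref{grad}) and (\ref{moment}) show that $\Lambda_{N,M}\le\E\ln Z+M\|\phi\|^2/(2K)+2K^5$. One pattern changes $\ln Z$ by at most $\|\phi\|$, so replacing the Poisson number of patterns by the prescribed one costs $o(N)$. Summing (\ref{incr}) over $N$, we arrive at
\[
\liminf_{N\to\infty}N^{-1}\E\ln Z\ge\cF-C\epsilon-C_\epsilon/\sqrt K .
\]
Let $K\to\infty$ and then $\epsilon\to0$. Together with (\ref{upper}), this proves (\ref{main}).

In conclusion, the variational free energy of the neuron follows from the interpolation formula (\ref{interp}) and the overlap estimate (\ref{lock}). Maximizing over the external fields gives one bound. Averaging over them gives the other, once (\ref{dual}) identifies the entropic term with the contribution of a quadratic pattern. We have not addressed the shape of the optimal $x(q)$, the distribution of stabilities, or the phase diagram computed in \cite{gr}.

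\begin{thebibliography}{99}
\bibitem{gardner} E. Gardner, J. Phys. A {\bf 21}, 257 (1988); E. Gardner and B. Derrida, J. Phys. A {\bf 21}, 271 (1988).
\bibitem{gr} G. Gy\"orgyi and P. Reimann, {\em Parisi phase in a neuron}, Phys. Rev. Lett. {\bf 79}, 2746 (1997).
\bibitem{oai} OpenAI, {\em The free energy of the spherical random perceptron}, preprint dated 24 September 2026, github.com/openai/math.
\bibitem{st} M. Shcherbina and B. Tirozzi, Commun. Math. Phys. {\bf 234}, 383 (2003).
\bibitem{gg} S. Ghirlanda and F. Guerra, J. Phys. A {\bf 31}, 9149 (1998).
\bibitem{pan} D. Panchenko, Ann. of Math. {\bf 177}, 383 (2013).
\bibitem{cm} H.-B. Chen and J.-C. Mourrat, {\em On Hamilton--Jacobi equations and perceptron models}, arXiv:2611.20870. The two further proofs are Refs.~3 and 20 there.
\bibitem{guerra} F. Guerra, Commun. Math. Phys. {\bf 233}, 1 (2003).
\bibitem{mourrat} J.-C. Mourrat, Probab. Math. Phys. {\bf 2}, 281 (2021), arXiv:2004.01679.
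\bibitem{ass} M. Aizenman, R. Sims, and S. L. Starr, Phys. Rev. B {\bf 68}, 214403 (2003).
\bibitem{ccm} F. Camilli, P. Contucci, and E. Mingione, {\em The replica-symmetric formula for the Shcherbina--Tirozzi model}, arXiv:2612.04291.
\bibitem{enriched} J. Boursier and J.-C. Mourrat, {\em Free energy of non-convex multi-species Ising spin glasses with external fields}, arXiv:2610.18350; F. Engler and J. Ko, {\em Synchronization of enriched spin glasses}, arXiv:2611.03587.
\bibitem{interp} {\em Interpolation is all you need: mean-field spin-glasses beyond convexity}, arXiv:2612.24240.
\bibitem{eldan} R. Eldan, Probab. Theory Relat. Fields {\bf 176}, 737 (2020).
\bibitem{mcd} C. McDiarmid, {\em On the method of bounded differences}, in {\em Surveys in Combinatorics} (Cambridge University Press, 1989), p.~148.
\end{thebibliography}
\end{document}
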